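\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}

\title{Limits on the estimation of highly anisotropic diffusion tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many diffusion weighted measurements are needed to estimate a highly anisotropic tensor of unknown orientation under Rician noise. The gradients are unit vectors chosen in advance, the baseline is known, and the noise level $\sigma$ is known and bounded. The eigenvalues lie between a positive constant and bounds $\Lambda_1\ge\Lambda_2\ge\Lambda_3$, where $\Lambda_1\to\infty$ and $\Lambda_3$ is fixed. When $\sigma^2\log\Lambda_1\to\infty$, we find a sharp minimax threshold $m_*\asymp\sigma^2\sqrt{\Lambda_1\Lambda_2}\log\Lambda_1$, with its exact constant. Above it, a suitable design allows consistent estimation in the log-Euclidean and affine-invariant metrics. Below it, no design and no estimator recovers even the determinant. If $\Lambda_2=\Lambda_3$, a small relative Euclidean error needs strictly fewer measurements, between $m_*/2$ and $\pi m_*/4$. We also find the order of the threshold when $\sigma^2\log\Lambda_1\to0$, and the order of anisotropy at which the linear and nonlinear regression estimators break down for every design.
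\end{abstract}

\section{Introduction}

In this paper, we ask how far the estimation of a diffusion tensor can be improved when both the estimator and the gradient directions may be chosen freely. In diffusion weighted imaging (DWI), the signal in direction $b$ is proportional to $\exp(-b^TDb)$, where $D$ is a $3\times3$ positive definite matrix. If $D$ is highly anisotropic, the signal exceeds the noise only on a thin band, or on two small patches, of the sphere. The position of this set depends on the unknown orientation of $D$. Such signals occur in white matter under strong diffusion weighting (Veraart \textit{et al.}, 2016).

Carmichael \textit{et al.} (2010) compare Euclidean, log-Euclidean and affine-invariant smoothing of tensors obtained from DWI data by linear or nonlinear regression. They show that, for a fixed tensor and design and vanishing noise, nonlinear regression is as efficient as maximum likelihood. Their expansions require the noise to be small compared with every signal. This fails for the tensor with eigenvalues $(16,0.25,0.25)$ in their simulations. For such cases they divide the directions into informative and noninformative ones, and expand the bias of linear regression. This leaves open what can be achieved, by any method, when most directions are noninformative.

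Other theoretical treatments also keep the tensor fixed. Zhu \textit{et al.} (2007) and Gasbarra \textit{et al.} (2017) derive limit distributions as the number of measurements grows, and the latter apply them to the choice of design. Alexander (2008) optimizes designs through the Cram\'er--Rao bound. The number of directions required and the distortion caused by the noise floor have been studied, mainly by simulation, by Jones (2004) and Jones and Basser (2004). We know of no earlier result that gives even the order of the minimax number of measurements as the anisotropy grows.

We consider unit gradients chosen in advance, a known baseline, and a known, bounded noise level $\sigma$. The eigenvalues of $D$ are bounded away from zero and are at most $\Lambda_1\ge\Lambda_2\ge\Lambda_3$, with $\Lambda_1\to\infty$ and $\Lambda_3$ fixed. The main result assumes $\sigma^2\log\Lambda_1\to\infty$, and so covers every fixed signal-to-noise ratio (SNR). It states that the number of measurements needed for uniformly consistent estimation, in either of the two geometric metrics, is asymptotic to
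$$
m_*=\frac{\log\Lambda_1}{\cK}.
$$
Here $\cK$ is the Kullback--Leibler divergence of one measurement from pure noise, averaged over the sphere, for the tensor with the largest permitted eigenvalues. The lower bound holds for every design. It already holds for the determinant, a single number that does not depend on the orientation.

The choice of metric matters. For fiber-shaped tensors ($\Lambda_2=\Lambda_3$), we construct a design with about $\pi m_*/4$ measurements under which the relative Euclidean error tends to zero. Thus the data can be very informative below $m_*$, and the lower bound cannot be proved by comparing them with pure noise. We show instead that, for a suitable prior, the informative directions that can be located are nearly coplanar. The determinant can then be changed without affecting the signal in those directions.

Several of the ideas come from other problems. Thresholds at which information equals entropy, and their proof by truncated second moments, are familiar for planted structures; see Mossel \textit{et al.} (2023) and the references there. Passing to a subfamily that is spread outside a common core is the device of Alweiss \textit{et al.} (2021). Revealing the densest part of a planted structure is used by Lee \textit{et al.} (2025) and Huleihel (2026). These results on planted graphs concern recovery of the structure in a given symmetric model, whereas we must treat arbitrary designs and a rotation invariant functional. The upper bounds combine a scan for a thin object (Arias-Castro \textit{et al.}, 2005) with pairwise tests (Birg\'e, 1983). The main design is a union of rectangular grids, in the spirit of Bambah and Woods (1971), and its points are counted in the manner of Davenport (1951).

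Section 2 describes the model. Section 3 gives the thresholds under the three metrics and treats very large SNR. Section 4 locates the breakdown of the two regression estimators. All proofs are in the appendix.

\section{Rician noise model for anisotropic tensors}

A {\it design} is a list $b_1,\ldots,b_m$ of unit vectors in $\mathbb{R}^3$, fixed before the data are seen. Repetitions are allowed. After dividing by the known baseline intensity, we observe
\begin{equation}\label{eq:model}
S_i=\|\zeta_i(D)u+\sigma\varepsilon_i\|,\qquad \zeta_i(D):=\exp(-b_i^TDb_i),\qquad i=1,\ldots,m,
\end{equation}
where $u$ is a unit vector in $\mathbb{R}^2$, the $\varepsilon_i$ are independent $N(0,I_2)$, and $\sigma>0$ is known.

Fix constants $0<a<\Lambda_3$ and $\sigma_0>0$. We consider a sequence of problems in which $\Lambda_1\to\infty$, while $\Lambda_2\in[\Lambda_3,\Lambda_1]$ and $\sigma\le\sigma_0$ may vary with $\Lambda_1$. Writing $\lambda_1(D)\ge\lambda_2(D)\ge\lambda_3(D)$ for the eigenvalues, the parameter space is
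$$
\cD:=\{D:\ a\le\lambda_j(D)\le\Lambda_j,\ j=1,2,3\}.
$$
Put
$$
\Delta:=\mbox{diag}(\Lambda_1,\Lambda_2,\Lambda_3),\qquad V:=\sqrt{\Lambda_1\Lambda_2},\qquad \ell:=\log\Lambda_1 .
$$
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The three losses are the relative Euclidean error $\|\widehat D-D\|/\|D\|$ and
$$
d_{LE}(\widehat D,D)=\|\log\widehat D-\log D\|_F,\qquad
d_{Aff}(\widehat D,D)=\|\log(D^{-1/2}\widehat DD^{-1/2})\|_F .
$$
Since $d_{LE}\le d_{Aff}$ (Bhatia, 2007, Chapter 6), we have
\begin{equation}\label{eq:losses}
|\log\det\widehat D-\log\det D|\le\sqrt3\,d_{LE}(\widehat D,D)\le\sqrt3\,d_{Aff}(\widehat D,D).
\end{equation}
An estimator is {\it consistent} for a loss if the loss tends to zero in probability, uniformly over $D\in\cD$. We say that a positive quantity $g(D)$ {\it cannot be estimated} if, for some $\delta>0$,
$$
\liminf\ \inf_{\widehat g}\ \sup_{D\in\cD}\P_D\big(|\log\widehat g-\log g(D)|\ge\delta\big)\ge\tfrac12,
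$$
where the infimum is over all positive functions of the data.

The density of $\|ru+\varepsilon_1\|$ with respect to the law of $\|\varepsilon_1\|$ is $L_r(x)=e^{-r^2/2}I_0(rx)$, where $I_0$ is the modified Bessel function. The Kullback--Leibler divergence between these laws is
$$
k(r):=\int_0^\infty L_r(x)\log L_r(x)\,xe^{-x^2/2}dx .
$$
With $\mu$ the uniform probability measure on the unit sphere, define
\begin{equation}\label{eq:mstar}
\cK(D):=\int k\big(\sigma^{-1}e^{-b^TDb}\big)\,d\mu(b),\qquad m_*:=\frac{\log\Lambda_1}{\cK(\Delta)} .
\end{equation}
We show in the appendix that $m_*\asymp\sigma^2V\ell$.

\section{Number of measurements under the three metrics}

\subsection{Log-Euclidean and affine-invariant metrics}

\begin{proposition}\label{prop:main}
Suppose that $\sigma^2\ell\to\infty$, and fix $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] If $m\le(1-\gamma)m_*$, then for every design $\det D$ cannot be estimated. In particular, no estimator is consistent for $d_{LE}$ or $d_{Aff}$.
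\item[(b)] If $m\ge(1+\gamma)m_*$, then there are a design and an estimator that is consistent for both $d_{LE}$ and $d_{Aff}$.
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:J}
A change of variables in (\ref{eq:mstar}) gives
\begin{align*}
m_*&\sim\frac{2\sqrt{\Lambda_1}\log\Lambda_1}{J}, & J&=\int_{-\infty}^\infty k(\sigma^{-1}e^{-\Lambda_3-x^2})\,dx, &&\mbox{if }\Lambda_2=\Lambda_3,\\
m_*&\sim\frac{2\sqrt{\Lambda_1\Lambda_2}\log\Lambda_1}{J'}, & J'&=\int_0^\infty k(\sigma^{-1}e^{-\Lambda_3-x})\,dx, &&\mbox{if }\Lambda_2\to\infty .
\end{align*}
The numerator $\log\Lambda_1$ is an entropy. Whatever $\Lambda_2$ is, it takes of the order of $\Lambda_1$ affine-invariant unit balls to cover the rotations of $\Delta$. A local analysis misses this factor. Indeed, if $\sigma$ is fixed and $D$ is known to lie in one such ball, the pairwise tests in the proof of (b) succeed as soon as $m/V\to\infty$.
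\end{remark}

\begin{remark}
Part (a) also limits spatial smoothing. Suppose that the tensor field is constant on $n$ voxels, each measured $m'$ times with independent noise. The pooled data follow (\ref{eq:model}) with $m=nm'$. Hence no smoother based on these voxels is consistent for $d_{LE}$ or $d_{Aff}$ when $nm'\le(1-\gamma)m_*$, whatever geometry and weights it uses.
\end{remark}

\subsection{Euclidean metric}

\begin{proposition}\label{prop:euclid}
Suppose that $\sigma^2\ell\to\infty$ and $\Lambda_2=\Lambda_3$, and fix $\gamma\in(0,1/2)$.
\begin{itemize}
\item[(a)] If $m\le(1/2-\gamma)m_*$, then for every design $\lambda_1(D)$ cannot be estimated. In particular, no estimator is consistent for the relative Euclidean error.
\item[(b)] If $m\ge(\pi/4+\gamma)m_*$, then there are a design and an estimator that is consistent for the relative Euclidean error.
\end{itemize}
\end{proposition}

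\begin{remark}
The design in (b) puts most directions on one great circle. In the worst orientation this multiplies the information by $2/\pi$. However, only the point where the informative band crosses the circle has to be found, and this halves the entropy. We have not determined the best constant between $1/2$ and $\pi/4$.
\end{remark}

\subsection{Very large SNR}

When $\sigma^2\ell\to0$, a single informative measurement stands out from the noise, and the difficulty is to hit the informative set at all.

\begin{proposition}\label{prop:high}
Suppose that $\sigma^2\ell\to0$. Put $T=-\log(\sigma^2\ell)$ and
$$
m_0=\big(1+\sqrt{\Lambda_1/T}\big)\big(1+\sqrt{\Lambda_2/T}\big).
$$
There are constants $c,C>0$, depending only on $a$ and $\Lambda_3$, with the following properties.
\begin{itemize}
\item[(a)] If $m\le cm_0$, then for every design $\det D$ cannot be estimated.
\item[(b)] If $m\ge Cm_0$, then there are a design and an estimator that is consistent for $d_{Aff}$.
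\end{itemize}
\end{proposition}

\begin{remark}
In this regime, reducing the noise further helps only through a power of $T$. Propositions \ref{prop:main} and \ref{prop:high} do not cover the boundary case $\sigma^2\ell\asymp1$. The estimators in this section serve to show that the lower bounds are attained, and we make no claim about their performance at moderate $\Lambda_1$.
\end{remark}

\section{Breakdown of the regression estimators}

The estimators $\widehat D_{LS}$ and $\widehat D_{NL}$ studied by Carmichael \textit{et al.} (2010) minimize, over symmetric matrices $E$,
$$
\sum_i(\log S_i+b_i^TEb_i)^2\qquad\mbox{and}\qquad\sum_i(S_i-\zeta_i(E))^2,
$$
respectively. We say that such an estimator {\it collapses by the factor} $M\ge1$ if there are tensors $D\in\cD$ for which, with probability tending to one, no minimizer satisfies $\widehat D\succeq D/M$. On this event, any positive definite minimizer has $d_{Aff}(\widehat D,D)>\log M$.

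\begin{proposition}\label{prop:reg}
\begin{itemize}
\item[(a)] If $\sigma^2V\to\infty$, then for every design, of any size, $\widehat D_{NL}$ collapses by any factor $M=o(\sigma^2V)$. If $\sigma^2V\to0$ and $m\ge CV$ for a large enough constant $C$, then there is a design under which $\widehat D_{NL}$ is consistent for $d_{Aff}$.
\item[(b)] If $\Lambda_1/(1+|\log\sigma|)\to\infty$, then for every design, of any size, $\widehat D_{LS}$ collapses by any factor $M=o(\Lambda_1/(1+|\log\sigma|))$. If $\sigma e^{\Lambda_1}\to0$, then $\widehat D_{LS}$ is consistent for $d_{Aff}$ under any fixed design for which it is unique.
\end{itemize}
\end{proposition}

\begin{remark}
For fiber-shaped tensors, linear regression thus breaks down at $\Lambda_1\asymp\log(1/\sigma)$ and nonlinear regression at $\Lambda_1\asymp\sigma^{-4}$. Well beyond the latter point, fitting the noise floor reduces the sum of squares more than fitting the signal does. The efficiency of $\widehat D_{NL}$ at large SNR is therefore not uniform in the tensor. For example, if $\sigma=\Lambda_1^{-1/5}$, no number of measurements makes $\widehat D_{NL}$ consistent, while by Proposition \ref{prop:high} of the order of $\sqrt{\Lambda_1/\log\Lambda_1}$ measurements suffice for another estimator.
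\end{remark}

\section*{Appendix}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $a,\Lambda_3,\sigma_0$ and on parameters already fixed in the proof, but not on $\Lambda_1,\Lambda_2,\sigma$, the design or the tensor.

\subsection*{Preliminaries}

\subsubsection*{Facts about the Rician distribution}

Put $X_i=S_i/\sigma$ and $r_i(D)=\zeta_i(D)/\sigma$. For a nonnegative vector $r$, let $\P_r$ be the law of $(\|r_iu+\varepsilon_i\|)_i$, so that $\P_0$ is pure noise. For a set $W$ of indices, put
$$
Z_W(r)=\sum_{i\in W}\log L_{r_i}(X_i),\qquad K_W(D)=\sum_{i\in W}k(r_i(D)).
$$
We omit $W$ when it contains all indices.

\begin{lemma}\label{lem:rice}
\begin{itemize}
\item[(i)] The total variation distance between $\P_r$ and $\P_s$ is at most $\|r-s\|/2$.
\item[(ii)] Under any $\P_s$, each of the events $\pm(Z_W(r)-\E Z_W(r))\ge x>0$ has probability at most $\exp(-x^2/(2\sum_Wr_i^2))$.
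\item[(iii)] If the $\varepsilon_i$ are held fixed and the true signal is changed from $s$ to $s'$, then $Z_W(r)$ changes by at most $\sum_Wr_i|s_i-s_i'|$. Moreover, $\P_s(Z_W(r)\ge x)\le\exp(-x+\sum_Wr_is_i)$.
\item[(iv)] The function $k$ is nondecreasing and $k(r)\le r^2/2$. Uniformly in $\sigma\le\sigma_0$, the function $\zeta\mapsto\sigma^2k(\zeta/\sigma)$ is Lipschitz on $[0,1]$, and is bounded away from zero at each fixed $\zeta>0$.
\item[(v)] The variable $\|\zeta u+\sigma\varepsilon_1\|$ is stochastically increasing in $\zeta\ge0$, and its mean is $1$-Lipschitz in $\zeta$. For each $\alpha>0$ there is $\alpha'>0$ such that values $\zeta,\zeta'\in[0,1]$ with $\zeta-\zeta'\ge\alpha$ give means differing by at least $4\alpha'$, for all $\sigma\le\sigma_0$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} The data are functions of Gaussian vectors, so the divergence between $\P_r$ and $\P_s$ is at most $\|r-s\|^2/2$. This gives $k(r)\le r^2/2$ and, by Pinsker's inequality, (i). Since $0\le I_0'/I_0\le1$, the function $\log L_r$ is nondecreasing and $r$-Lipschitz. Gaussian concentration gives (ii), and the first claim of (iii) is immediate. The second follows by taking $s'=0$ and using $\E_0e^{Z_W(r)}=1$.

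For $0\le\theta\le1$, the random map $x\mapsto\|\theta xu+\sqrt{1-\theta^2}\,\varepsilon'\|$, with independent $\varepsilon'\sim N(0,I_2)$, sends the law with signal $r$ to the law with signal $\theta r$. Hence $k(\theta r)\le k(r)$. From $k(r)=-r^2/2+\E\log I_0(\|r^2u+r\varepsilon_1\|)$ we get $|k(r)-k(s)|\le\frac32|r^2-s^2|+2|r-s|$. The event $\{X>r/2\}$ has probability at least $1/2$ under signal $r$, and $e^{-r^2/8}$ under pure noise. So $k(r)\ge r^2/16-\log2$. Since also $k(r)>0$ for $r>0$, (iv) follows.

Finally, noncentral $\chi^2$ laws increase strictly in the stochastic order. The mean in (v) is therefore strictly increasing in $\zeta$, also when $\sigma=0$. It is $1$-Lipschitz by the triangle inequality and jointly continuous in $(\zeta,\sigma)$. Compactness of $[0,1]\times[0,\sigma_0]$ gives $\alpha'$. \hfill$\Box$

\subsubsection*{Facts about the tensor space}

\begin{lemma}\label{lem:geom}
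Let $D\in\cD$ have eigenvalues $\lambda_j$, and write $y=D^{1/2}b$.
\begin{itemize}
\item[(i)] For $s>0$,
$$
\mu(b^TDb\le s)\le C\min(1,\sqrt{s/\lambda_1})\min(1,\sqrt{s/\lambda_2})\le Cs/\sqrt{\det D}.
$$
Hence $\int e^{-b^TDb/M}d\mu\le CM/\sqrt{\det D}$ for $M>0$. For any unit vector $w$, we have $\mu(\|y\|\le R,\ |w^Ty|\le x)\le CR^2x/\sqrt{\det D}$.
\item[(ii)] There is $c_0>0$ such that, for every symmetric $E$, with $H=D^{-1/2}(E-D)D^{-1/2}$, the set
\begin{equation}\label{eq:sep}
\{b:\ b^TDb\le2\Lambda_3,\ |b^T(E-D)b|\ge c_0\|H\|\}
\end{equation}
has measure at least $c_0/\sqrt{\det D}$.
\item[(iii)] If $Q$ is a uniformly distributed rotation and $M\ge1$, then $\P(QDQ^T\preceq M^2D)\le CM^3\lambda_3/\lambda_1$.
\item[(iv)] For fixed $\rho>0$ and $\ell\ge1$, a subset of $\cD$ that is $\rho$-separated in $d_{Aff}$ has at most $C\ell^2\Lambda_1$ members.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} For a subset $A$ of the sphere,
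\begin{equation}\label{eq:cone}
\frac{4\pi}3\mu(A)=\mbox{vol}\{tb:b\in A,\,0\le t\le1\}=\frac{\mbox{vol}\{tD^{1/2}b:b\in A,\,0\le t\le1\}}{\sqrt{\det D}}.
\end{equation}
Enclosing these cones in boxes gives (i).

For (ii), work in an eigenbasis of $D$, and let $\Omega=\{\xi:0<\|\xi\|^2\le a,\ \xi_3^2\ge\|\xi\|^2/2\}$. A nonzero quadratic form vanishes only on a null set. By compactness of $\{\|H\|=1\}$, there is $c>0$ such that, for every $H$, we have $|\xi^TH\xi|\ge c\|H\|$ on at least half of $\Omega$. For such $\xi$, write $D^{-1/2}\xi=tb$ with $\|b\|=1$ and $t>0$. Then $\|\xi\|^2/(2\Lambda_3)\le t^2\le1$. So $b$ lies in (\ref{eq:sep}) if $c_0\le c$, and (\ref{eq:cone}) applies.

For (iii), take $D$ diagonal. We may assume $M\sqrt{\lambda_3/\lambda_1}\le1/2$, since otherwise the bound is trivial. Comparing diagonal entries shows that the event forces $|Q_{ji}|\le M\sqrt{\lambda_j/\lambda_i}$. The third row of $Q$ is uniform on the sphere, so the bounds on $Q_{31}$ and $Q_{32}$ hold with probability at most $CM^2\lambda_3/\sqrt{\lambda_1\lambda_2}$. Given that row, $Q_{21}=(1-Q_{31}^2)^{1/2}\cos\phi$ with $\phi$ uniform. This contributes a factor at most $CM\sqrt{\lambda_2/\lambda_1}$.

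For (iv), again take $D$ diagonal. Let $Q=e^Y$, where $Y$ is skew and $|Y_{ij}|\le c\sqrt{\lambda_j/\lambda_i}$ for $i<j$. These rotations have probability at least a constant times $\lambda_3/\lambda_1$. The entries of $D^{-1/2}YD^{1/2}$ are at most $c$ in absolute value, so $d_{Aff}(QDQ^T,D)<\rho/4$ if $c$ is small. Thus the rotations of $D$ contain at most $C\Lambda_1$ points that are $\rho/2$-separated. Now divide the possible vectors of log-eigenvalues into $C\ell^2$ cells of diameter at most $\rho/4$. Giving all tensors in one cell the same eigenvalues moves each of them by at most $\rho/4$, which proves (iv). \hfill$\Box$

\medskip
Lemma \ref{lem:rice}(iv) and Lemma \ref{lem:geom}(i), (ii) show that, for $D\in\cD$,
\begin{equation}\label{eq:order}
\cK(D)\asymp\frac1{\sigma^2\sqrt{\det D}},\qquad\cK(D)\ge\cK(\Delta),\qquad m_*\asymp\sigma^2V\ell .
\end{equation}

\subsection*{Lower bounds}

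Fix $t\in(0,1]$ with $\Lambda_3/(1+t)\ge a$. Let $\Delta_t=\Delta/(1+t)$, and let $\nu_0$ be the law of $Q\Delta_tQ^T$ for a uniformly distributed rotation $Q$.

\begin{lemma}\label{lem:lower}
Suppose that $\sigma\ge1/\ell$ and $m=O(V\ell)$. Fix $\beta>0$, and suppose that
$$
F_0=\{D:\ K(D)\le\beta\ell,\ \|r(D)\|^2\le\ell^{3/2}\}
$$
satisfies $\liminf\nu_0(F_0)>0$. If $\beta<1$, then $\det D$ cannot be estimated. If $\beta<1/2$, then $\lambda_1(D)$ cannot be estimated either. In both cases one may take $\delta=\frac12\log(1+t)$.
\end{lemma}

\noindent{\bf Proof:} Throughout, $D$ and $D'$ are rotations of $\Delta_t$. Let $A(D)=\{i:b_i^TDb_i\le\ell^2\}$. By Lemma \ref{lem:geom}(i), the $\nu_0$-mean of $|A(D)|$ is $O(\ell^3)$. After removing a set of measure $o(1)$, we may assume that $|A(D)|\le\ell^4$ on $F_0$. The sets $A(D')$ are cut out of the points $b_ib_i^T\in\mathbb{R}^6$ by half-spaces. By the lemma of Sauer (1972), half-spaces of $\mathbb{R}^6$ cut at most $(n+1)^7$ subsets out of $n$ points. Hence
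\begin{equation}\label{eq:traces}
\mbox{for fixed $D\in F_0$, the set $A(D)\cap A(D')$ takes at most $\ell^C$ values.}
\end{equation}
Let $\beta<1$, and choose $\eta>0$ with $(1+\eta)\beta\le1-\eta$.

\medskip\noindent{\it Step 1: a common core.} For an index set $W$ and an integer $\kappa\ge0$, let
$$
F(W,\kappa)=\{D\in F_0:\ W\subset A(D),\ K_W(D)\ge\kappa\}.
$$
This set is empty if $\kappa>\beta\ell$. Choose $(W_0,\kappa_0)$ to maximize $e^{(1+\eta)\kappa}\nu_0(F(W,\kappa))$. Put $F=F(W_0,\kappa_0)$ and $\nu=\nu_0(\cdot\,|F)$. Comparison with $(\emptyset,0)$ gives
\begin{equation}\label{eq:size}
\nu_0(F)\ge c\Lambda_1^{-1+\eta}.
\end{equation}
For $W$ disjoint from $W_0$, comparison with $(W_0\cup W,\kappa_0+\kappa)$ gives
\begin{equation}\label{eq:spread}
\nu\big(W\subset A(D),\ K_W(D)\ge\kappa\big)\le e^{-(1+\eta)\kappa}.
\end{equation}

\medskip\noindent{\it Step 2: the predictable directions are nearly coplanar.} Call $i$ {\it popular} if $\nu(i\in A(D))\ge\Lambda_1^{-\eta/4}$. There are at most $\ell^4\Lambda_1^{\eta/4}$ popular indices, and they include $W_0$. Write $y_i=D^{1/2}b_i$.

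Fix three indices. Consider the tensors $D$ for which they belong to $A(D)$ and the matrix $Y$ with the three columns $y_i$ has $|\det Y|\ge\ell^{-6}$. For these, $\|Y\|\le\sqrt3\ell$ and $\|Y^{-1}\|\le\|Y\|^2/|\det Y|\le3\ell^8$. Any two such tensors therefore satisfy
$$
\|D'^{1/2}D^{-1/2}\|=\|Y'Y^{-1}\|\le6\ell^9,
$$
that is, $D'\preceq(6\ell^9)^2D$. By Lemma \ref{lem:geom}(iii), they form a set of $\nu_0$-measure at most $\ell^C/\Lambda_1$. Sum over popular triples and use (\ref{eq:size}). Outside a set of $\nu$-probability at most $\ell^C\Lambda_1^{-\eta/4}=o(1)$, every popular triple in $A(D)$ has $|\det Y|<\ell^{-6}$.

For such a $D$ there is a unit vector $w=w(D)$ with
\begin{equation}\label{eq:plane}
|w^Ty_i|\le\ell^{-2}\quad\mbox{for all popular } i\in A(D).
\end{equation}
This is clear if these $y_i$ do not span $\mathbb{R}^3$. Otherwise take the longest of them, then the one farthest from its span, then the one farthest from the plane spanned by the first two. The three distances are nonincreasing, and their product is less than $\ell^{-6}$. So the normal to that plane satisfies (\ref{eq:plane}). Define
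$$
\widetilde D=D+tD^{1/2}ww^TD^{1/2}.
$$
Then $D\preceq\widetilde D\preceq(1+t)D$, so $\widetilde D\in\cD$. Also $\det\widetilde D=(1+t)\det\Delta_t$. On the popular indices of $A(D)$, the vectors $r(D)$ and $r(\widetilde D)$ differ by at most $\ell^{-3}$ in each coordinate, and so by at most $1/\ell$ in norm.

For $D\in F$, the vectors $(b_i^TDb_i)_{i\in W_0}$ lie in a space of dimension at most six and have entries in $[0,\ell^2]$. They can be split into $\ell^C$ classes of diameter $\ell^{-4}$ in the maximum norm. Within a class, the restrictions of $r(D)$ to $W_0$ differ by at most $1/\ell$ in norm. Condition $\nu$ on the existence of $w(D)$ as above, and then on the most probable class. The resulting law $\nu'$ satisfies $\nu'\le\ell^C\nu$.

\medskip\noindent{\it Step 3: comparison of the mixtures.} We show that $\int\P_D\,d\nu'(D)$ and $\int\P_{\widetilde D}\,d\nu'(D)$ are at total variation distance $o(1)$. This proves the claim about the determinant, because an estimator with error less than $\frac12\log(1+t)$ would tell them apart.

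Split $A(D)\setminus W_0$ into its popular part $B(D)$ and its unpopular part $U(D)$. By Lemma \ref{lem:rice}(i), each of the following changes to the signals under $D$ and $\widetilde D$ costs $o(1)$ in total variation, uniformly in $D$:
\begin{itemize}
\item set the signals outside $A(D)$ to zero (their norm is at most $\sqrt m\,\ell e^{-\ell^2}$);
\item replace $r(\widetilde D)$ by $r(D)$ on $W_0\cup B(D)$;
\item replace the signals on $W_0$ by one vector that does not depend on $D$.
\end{itemize}
The coordinates in $W_0$ are now independent of the others, with the same law in both mixtures, so we discard them.

Three product laws remain: signal $r(D)$ on $B(D)$, signal $r(D)$ on $U(D)$, and signal $r(\widetilde D)$ on $U(D)$. Condition each one, with signal $r$ and index set $G$, on the event
\begin{equation}\label{eq:trunc}
Z_{G\cap A(D')}(r)\le K_{G\cap A(D')}(D)+\ell^{4/5}\quad\mbox{for all }D'.
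\end{equation}
In all three cases $r\le r(D)$ coordinatewise. Hence the mean of the left side is at most $K_{G\cap A(D')}(D)$, and $\|r\|^2\le\ell^{3/2}$. By (\ref{eq:traces}) and Lemma \ref{lem:rice}(ii), the event fails with probability at most $\ell^C\exp(-\ell^{1/10}/2)=o(1)$. Let $f_D$, $g_D$ and $\tilde g_D$ be the densities of the three conditioned laws with respect to $\P_0$. It suffices to show that $\E_0\Psi^2\to0$, where
$$
\Psi=\int f_D(g_D-\tilde g_D)\,d\nu'(D).
$$
Popular and unpopular coordinates are independent under $\P_0$, so
$$
\E_0\Psi^2=\iint\E_0[f_Df_{D'}]\;\E_0[(g_D-\tilde g_D)(g_{D'}-\tilde g_{D'})]\,d\nu'(D)\,d\nu'(D').
$$
The second factor vanishes if $U(D)\cap U(D')=\emptyset$, since it is then the mean of a product of independent centered variables. By (\ref{eq:trunc}),
$$
f_D\le2\exp\big(K_{B(D)\cap B(D')}(D)+\ell^{4/5}\big)\prod_{i\in B(D)\setminus B(D')}L_{r_i(D)}(X_i).
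$$
The last product and $f_{D'}$ are independent, and both have mean one. Thus $0\le\E_0[f_Df_{D'}]\le2\exp(K_{B(D)\cap B(D')}(D)+\ell^{4/5})$. The same bound, with $U$ in place of $B$, holds for $\E_0[g_Dg_{D'}]$ and $\E_0[\tilde g_D\tilde g_{D'}]$, and the two cross terms are nonpositive. Writing $W=(A(D)\cap A(D'))\setminus W_0$, we obtain
\begin{equation}\label{eq:second}
\E_0\Psi^2\le8e^{2\ell^{4/5}}\iint\mathbf 1\{U(D)\cap U(D')\ne\emptyset\}\,e^{K_W(D)}\,d\nu'(D)\,d\nu'(D').
\end{equation}
Fix $D'$ and put $\kappa=\lfloor K_W(D)\rfloor\le\ell$. By (\ref{eq:traces}), the pair $(W,\kappa)$ takes at most $\ell^C$ values as $D$ varies. When the indicator is one, $W$ contains an unpopular index. Together with (\ref{eq:spread}), this shows that each such value has $\nu'$-probability at most
$$
\ell^C\min\big(e^{-(1+\eta)\kappa},\Lambda_1^{-\eta/4}\big)\le\ell^Ce^{-\kappa}\Lambda_1^{-\eta^2/(4+4\eta)}.
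$$
Hence $\E_0\Psi^2\le\ell^C\exp\big(2\ell^{4/5}-\eta^2\ell/(4+4\eta)\big)\to0$.

\medskip
Finally, let $\beta<1/2$. Repeat Step 3 up to (\ref{eq:second}) with $\nu'=\nu_0(\cdot\,|F_0)$, $\widetilde D=(1+t)D$, $W_0=B(D)=\emptyset$ and $U(D)=A(D)$. Each index lies in $A(D)$ with $\nu'$-probability at most $C\ell^2/V\le C\ell^2\Lambda_1^{-1/2}$. So (\ref{eq:second}) is at most $Ce^{2\ell^{4/5}}\ell^6\Lambda_1^{\beta-1/2}\to0$, while $\lambda_1(\widetilde D)=(1+t)\lambda_1(D)$. \hfill$\Box$

\subsubsection*{Proof of Propositions \ref{prop:main}(a) and \ref{prop:euclid}(a)}

For $s\ge0$ we have $0\le e^{-s/(1+t)}-e^{-s}\le Cte^{-s/4}$. By Lemma \ref{lem:rice}(iv), Lemma \ref{lem:geom}(i) and (\ref{eq:order}), it follows that $\cK(\Delta_t)\le(1+Ct)\cK(\Delta)$, with $C$ independent of $t$. Let $m\le\beta_0m_*$. For every design,
$$
\int K(D)\,d\nu_0=m\cK(\Delta_t)\le(1+Ct)\beta_0\ell,\qquad\int\|r(D)\|^2d\nu_0\le\frac{Cm}{\sigma^2V}=O(\ell).
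$$
Given $\beta>\beta_0$, choose $t$ with $(1+Ct)\beta_0<\beta$. Markov's inequality gives $\liminf\nu_0(F_0)>0$. Now apply Lemma \ref{lem:lower}, with $\beta_0=1-\gamma<\beta<1$ or $\beta_0=1/2-\gamma<\beta<1/2$. The statements about consistency follow from (\ref{eq:losses}) and from $\lambda_1(D)=\|D\|$. \hfill$\Box$

\subsubsection*{Proof of Proposition \ref{prop:high}(a)}

Take $t=\min(1,\Lambda_3/a-1)$. By Lemma \ref{lem:geom}(i), $\mu(b^T\Delta_tb\le s)\le Cs/(Tm_0)$ for $s\ge T$. Under $\nu_0$, the expected number of indices with $b_i^TDb_i\le2T$ is thus at most $Cm/m_0$. The expected sum of $\zeta_i(D)^2$ over the other indices is at most $Ce^{-4T}m/m_0$. If $m/m_0$ is small enough, then with probability at least $1/2$,
$$
\|r(D)\|^2\le\sigma^{-2}e^{-4T}=\ell e^{-3T}=o(\ell).
$$
Along the part of the sequence where $\sigma\ge1/\ell$, Lemma \ref{lem:lower} applies, since $K(D)\le\|r(D)\|^2/2$ and $m=O(V)$. Where $\sigma<1/\ell$, we have $e^T>\ell$, so that $\|r(D)\|\to0$ for such $D$. Then $\P_D$ and $\P_{(1+t)D}$ are at distance $o(1)$ by Lemma \ref{lem:rice}(i). \hfill$\Box$

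\subsection*{Upper bounds}

\subsubsection*{Construction of the design}

Fix $N\ge3$ unit vectors $o_1,\ldots,o_N$, any three of which are linearly independent. There is $\tau>0$ such that, for every unit vector $v$, at most two of them satisfy $|o_j^Tv|<\tau$. Put
$$
h=m/V,\qquad p=\lfloor\sqrt{h\Lambda_2/N}\rfloor,\qquad q=\lfloor\sqrt{h\Lambda_1/N}\rfloor .
$$
About the axis $o_j$, describe the sphere by longitude $\phi$ and height $z\in[-1,1]$. In these coordinates $\mu$ is uniform. The $j$-th grid consists of the $pq$ points with $\phi\in(2\pi/p)\mathbb{Z}$ and $z=-1+(2l-1)/q$, $l=1,\ldots,q$. The {\it grid design} lists the $N$ grids, followed by $m-Npq$ arbitrary directions.

For $D\in\cD$, fix orthonormal eigenvectors $v_1,v_2,v_3$ belonging to $\lambda_1,\lambda_2,\lambda_3$. Let $\Gamma(D)$ be the set of indices in those grids for which $|o_j^Tv_1|\ge\tau$. The next lemma does not require $\Lambda_1$ to be large.

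\begin{lemma}\label{lem:grid}
Fix $N$ and $R$, and let $h$ exceed a large enough constant. For every $D\in\cD$, we have $|\Gamma(D)|\ge(1-2/N-Ch^{-1/2})m$. If $A\subset\{b:b^TDb\le R^2\}$ is a Boolean combination of at most three quadratic inequalities, then
$$
\Big|\#\{i\in\Gamma(D):b_i\in A\}-|\Gamma(D)|\,\mu(A)\Big|\le\frac{Cm}{\sqrt{h\det D}} .
$$
In particular, every set (\ref{eq:sep}) contains at least $cm/\sqrt{\det D}$ directions of the design.
\end{lemma}

\noindent{\bf Proof:} The first claim follows from the choice of $\tau$, $p$ and $q$. Consider a grid with $|o_j^Tv_1|\ge\tau$. Let $2\omega(\phi)$ be the length of the set of heights at which the meridian $\phi$ meets $A$, so that $\mu(A)$ is the average of $\omega$. We use the fact that the members of a semialgebraic family have a bounded number of connected components (van den Dries, 1998, Chapter 3). It shows that each meridian meets $A$ in a bounded number of intervals. Their endpoints, and hence $\omega$, are semialgebraic functions of $(\cos\phi,\sin\phi)$ and of the coefficients defining $A$. So each set $\{\omega>x\}$ consists of a bounded number of arcs.

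It follows that a meridian of the grid contains $q\omega(\phi)+O(1)$ points of $A$, and none if it misses $A$. Integrating over the level $x$ shows that the sum of $\omega$ over the $p$ meridians is $p\mu(A)+O(\sup\omega)$.

Along a meridian, $b^Tv_1$ is a sinusoid of amplitude at least $\tau$ in the arc length. On $A$ we have $|b^Tv_1|\le R/\sqrt{\lambda_1}$, so $\sup\omega\le C/\sqrt{\lambda_1}$. Also, $A$ lies within distance $C/\sqrt{\lambda_2}$ of $\pm v_3$, and $v_3$ is at distance at least $\tau$ from the line through $o_j$. So at most $C(1+p/\sqrt{\lambda_2})$ meridians of the grid meet $A$. The error for this grid is therefore at most
$$
C\Big(1+\frac p{\sqrt{\lambda_2}}+\frac q{\sqrt{\lambda_1}}\Big)\le\frac{C\sqrt h\,V}{\sqrt{\lambda_1\lambda_2}}\le\frac{Cm}{\sqrt{h\det D}} .
$$
Summing over the grids proves the bound. The last claim follows from Lemma \ref{lem:geom}(ii). \hfill$\Box$

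\subsubsection*{Proof of Proposition \ref{prop:main}(b)}

We may take $m=\lceil(1+\gamma)m_*\rceil$, so that $h\asymp\sigma^2\ell\to\infty$. We use the grid design, with $N$ and $R$ depending on $\gamma$ as specified below. It suffices to construct, for each fixed $\delta\in(0,1/2)$, an estimator whose error is at most $2\delta$ with probability tending to one uniformly. One can then let $\delta$ decrease slowly.

Let $\cN$ be a maximal $\rho$-separated subset of $\cD$, where the constant $\rho\le\delta$ is chosen last. By Lemma \ref{lem:geom}(iv), $|\cN|\le C\ell^2\Lambda_1$. Since $|\log(b^TDb/b^TEb)|\le d_{Aff}(D,E)$ and $se^{-s}\le1$,
\begin{equation}\label{eq:lip}
|\zeta_i(D)-\zeta_i(E)|\le d_{Aff}(D,E).
\end{equation}

\medskip\noindent{\it Pairwise tests.} Suppose that $\zeta_i(E)-\zeta_i(E')$ has constant sign, and absolute value at least $\alpha$, on an index set $G$. Compute the average of $S_i$ over $G$. Declare as the winner the tensor, $E$ or $E'$, under which the expected average is closer to the observed one. Take $\alpha'$ from Lemma \ref{lem:rice}(v), and let $\rho\le\alpha'$. By (\ref{eq:lip}), a contestant within $\rho$ of the true tensor wins unless the average deviates from its true mean by at least $\alpha'$. By Gaussian concentration, this has probability at most
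\begin{equation}\label{eq:test}
2\exp\big(-\alpha'^2|G|/(2\sigma^2)\big).
\end{equation}

Call $E,E'\in\cN$ {\it rivals} if $d_{Aff}(E,E')\ge\delta$. Apply the last claim of Lemma \ref{lem:grid}, with the rival of smaller determinant in the role of $D$. Here $\|H\|$ is bounded below in terms of $\delta$, and on (\ref{eq:sep}) the two signals differ by at least $e^{-2\Lambda_3}(1-e^{-c_0\|H\|})$. Keeping the indices with the more frequent sign gives a test for which (\ref{eq:test}) is at most
\begin{equation}\label{eq:test2}
2\exp\Big(-\frac{c_1\ell V}{\sqrt{\min(\det E,\det E')}}\Big),
\end{equation}
where $c_1$ does not depend on $\rho$. Call $E$ {\it critical} if $\sqrt{\det E}\ge c_1V/2$. The bound (\ref{eq:test2}) is always at most $2\Lambda_1^{-c}$. It is at most $2\Lambda_1^{-2}$ unless both rivals are critical.

\medskip\noindent{\it The scan.} For critical $E$, let $G(E)=\{i\in\Gamma(E):b_i^TEb_i\le R^2\}$. Lemmas \ref{lem:geom}(i) and \ref{lem:grid} give $|G(E)|\le C\sigma^2\ell$. The region $b^TEb>R^2$ contributes at most $Ce^{-R^2}\cK(E)$ to $\cK(E)$, with this $C$ independent of $R$ and $\delta$. Apply Lemma \ref{lem:grid} to the level sets of the integrand in (\ref{eq:mstar}), which is at most $\sigma^{-2}$. We get
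$$
K_{G(E)}(E)\ge\big(1-2/N-Ce^{-R^2}-o(1)\big)\,m\cK(E)\ge(1+3\gamma/4)\ell
$$
for suitable $N$ and $R$, because $m\cK(E)\ge(1+\gamma)\ell$.

We {\it retain} all noncritical members of $\cN$, and those critical $E$ for which
$$
Z_{G(E)}(r(E))\ge(1+\gamma/2)\ell .
$$
Let $\widehat D$ be a retained tensor that wins against all its retained rivals, or an arbitrary member of $\cN$ if there is none.

\medskip\noindent{\it Analysis.} Let $D$ be the true tensor, and let $E\in\cN$ be within $\rho$ of it. If $E$ is retained and wins against all its retained rivals, then $\widehat D$ is not a rival of $E$, and so $d_{Aff}(\widehat D,D)\le2\delta$. For noncritical $E$ this event has probability at least $1-2|\cN|\Lambda_1^{-2}\to1$.

Let $E$ be critical. By Lemma \ref{lem:rice}(iii) and (\ref{eq:lip}), changing the truth from $E$ to $D$ changes the scan statistic of $E$ by at most $\rho\sigma^{-2}|G(E)|$. This is at most $\gamma\ell/8$ for small $\rho$. By Lemma \ref{lem:rice}(ii), $E$ is retained with probability tending to one. As before, it wins against all noncritical rivals with probability tending to one. For fixed $M$, the ball of radius $M$ about $D$ contains a bounded number of points of $\cN$, because $d_{Aff}$ is affine invariant. So $E$ also wins against all rivals in this ball, with probability tending to one.

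It remains to discard the critical $E'$ with $d_{Aff}(E',D)>M$. The determinant of $E'^{-1/2}DE'^{-1/2}$ lies between two positive constants. Its largest eigenvalue is therefore at least some $M'$, where $M'\to\infty$ as $M\to\infty$. Let $w$ be a corresponding unit eigenvector, and put $y_i=E'^{1/2}b_i$. Then $\zeta_i(D)\le\exp(-M'(w^Ty_i)^2)$. Count the indices of $G(E')$ with $|w^Ty_i|\le M'^{-1/4}$ by Lemmas \ref{lem:geom}(i) and \ref{lem:grid}. This gives
$$
\sum_{i\in G(E')}r_i(E')r_i(D)\le C\ell\big(M'^{-1/4}+h^{-1/2}+e^{-\sqrt{M'}}\big)\le\gamma\ell/4
$$
for large $M$ and $\Lambda_1$. By Lemma \ref{lem:rice}(iii), $E'$ is retained with probability at most $\Lambda_1^{-1-\gamma/4}$. A union bound over $\cN$ completes the proof. \hfill$\Box$

\subsubsection*{Proof of Proposition \ref{prop:euclid}(b)}

We identify $b$ with $-b$. Put $b(\phi)=(\cos\phi,\sin\phi,0)^T$ and $b_*=(0,0,1)^T$. The design has three parts:
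\begin{itemize}
\item the $n=\lfloor(\pi+\gamma)m_*/4\rfloor$ equatorial directions $b(\phi)$ with $\phi\in(\pi/n)\mathbb{Z}$, taken modulo $\pi$;
\item $\lfloor\gamma m_*/4\rfloor$ equally spaced directions on each of the two circles of directions $b(\phi)\pm\Lambda_1^{-1/2}b_*$;
\item a grid design with $N=3$ and $\lfloor\gamma m_*/4\rfloor$ directions.
\end{itemize}
We follow the previous proof, but now call $E,E'\in\cN$ rivals if $\|E-E'\|\ge\delta\max(\|E\|,\|E'\|)$. This implies $\|H\|\ge\delta$ in (\ref{eq:sep}). The third part of the design therefore gives tests satisfying (\ref{eq:test2}), and we define critical tensors as before. Since $\Lambda_2=\Lambda_3$, a critical $E$ has $\lambda_1(E)\ge c\Lambda_1$. Hence critical rivals satisfy $\|E-E'\|\ge c\Lambda_1$.

Let $v_1$ be the leading eigenvector of a critical $E$. Define $s_E\in[0,1]$ and $\phi_E$ (modulo $\pi$) by $(b(\phi)^Tv_1)^2=s_E^2\sin^2(\phi-\phi_E)$. Note that
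\begin{equation}\label{eq:fiber}
c\Lambda_1v_1v_1^T\preceq E\preceq\Lambda_3I+\Lambda_1v_1v_1^T .
\end{equation}

\medskip\noindent{\it Tests between critical rivals.} Fix $s\in(0,1]$, and suppose that $s_E\le s$. In this paragraph the constants do not depend on $s$, provided $\Lambda_1$ is large. Consider the quadratic polynomial
$$
P(x,z)=\xi^T(E'-E)\xi,\qquad\xi=b(\phi_E)+\Lambda_1^{-1/2}\big\{(x/s)\,b(\phi_E+\pi/2)+zb_*\big\}.
$$
Some entry of $E'-E$, in the basis used here, has size at least $c\Lambda_1$. So the largest absolute coefficient $\|P\|$ of $P$ is at least $c$. By equivalence of norms on quadratic polynomials, $|P|\ge c\|P\|$ at some point of $[-\frac12,\frac12]\times\{-1,0,1\}$. The gradient of $P$ is $O(\|P\|)$ nearby. Thus $|P|\ge c$, with constant sign, on a small square of fixed size around that point. In this range $\|\xi\|=1+o(1)$, and the three circles of the design are the curves $z=0$ and $z=\pm1+o(1)$.

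We obtain an arc of one of the circles, within longitude $1/(s\sqrt{\Lambda_1})$ of $\phi_E$, which contains at least $c\sigma^2\ell/s$ design points. On it, $b^T(E'-E)b$ has constant sign and size at least $c$, and $b^TEb\le\Lambda_3+4$ by (\ref{eq:fiber}). For the test based on this arc, (\ref{eq:test}) is at most $2\Lambda_1^{-c/s}$. Fix $s_0\in(0,1]$ with $c/s_0\ge2$, and call a critical $E$ {\it steep} if $s_E>s_0$. For two steep rivals use $s=1$. For other critical rivals use $s=s_0$, with a rival that is not steep in the role of $E$. Every test now has error bound $2\Lambda_1^{-2}$, unless both rivals are steep.

\medskip\noindent{\it The scan.} For each of the $n$ equatorial longitudes $\psi$, let $G_\psi$ consist of the equatorial directions $b(\phi_i)$ with $\phi_i$ within $\ell/\sqrt{\Lambda_1}$ of $\psi$. Put
$$
r_i^\psi=\sigma^{-1}\exp\big(-\Lambda_3-\Lambda_1\sin^2(\phi_i-\psi)\big).
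$$
The spacing $\pi/n$ is $o(\Lambda_1^{-1/2})$. Comparing sums with integrals, and using Remark \ref{rem:J}, gives
$$
\sum_{G_\psi}k(r_i^\psi)\sim\frac{nJ}{\pi\sqrt{\Lambda_1}}\sim\Big(\frac12+\frac\gamma{2\pi}\Big)\ell,\qquad
\sum_{G_\psi}(r_i^\psi)^2\le\sigma^{-1}\sum_{G_\psi}r_i^\psi=O(\ell).
$$
Say that $\psi$ {\it passes} if $Z_{G_\psi}(r^\psi)\ge(1/2+\gamma/8)\ell$. Retain a steep $E$ if the longitude $\psi$ nearest to $\phi_E$ passes, and retain all members of $\cN$ that are not steep. Define $\widehat D$ as before.

\medskip\noindent{\it Analysis.} Let $E\in\cN$ be within $\rho$ of the true $D$. A union bound handles all tests in which one rival is not steep, so we may assume that $E$ is steep. For $\psi$ nearest to $\phi_E$, (\ref{eq:lip}) and (\ref{eq:fiber}) give $\zeta_i(D)\ge\sigma r_i^\psi-\rho-o(1)$ on $G_\psi$. The scan statistic is nondecreasing in each observation. By Lemma \ref{lem:rice}(v), (iii) and (ii), $E$ is retained with probability tending to one, if $\rho$ is small.

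If $\psi$ is farther than $2\ell/\sqrt{\Lambda_1}$ from $\phi_E$, then $b_i^TDb_i\ge c\ell^2$ on $G_\psi$, by (\ref{eq:fiber}) and steepness. By Lemma \ref{lem:rice}(iii), such a $\psi$ passes with probability at most $2\Lambda_1^{-1/2-\gamma/8}$. Since $n\le C\ell\sqrt{\Lambda_1}$, with probability tending to one none of them passes. In that case the tests between $E$ and its retained steep rivals use only arcs within longitude $4\ell/\sqrt{\Lambda_1}$ of $\phi_E$, modulo $\pi$. These arcs determine at most $\ell^C$ distinct index sets. The probability that the average over any one of them deviates by $\alpha'$ or more is at most $2\ell^C\Lambda_1^{-c}\to0$. So, with probability tending to one, $E$ wins against all its retained rivals, and then $\|\widehat D-D\|\le C\delta\|D\|$ with an absolute constant $C$. \hfill$\Box$

\subsubsection*{Proof of Proposition \ref{prop:high}(b)}

Let $\cD'$ be defined like $\cD$, with $\Lambda_j$ replaced by $\Lambda_3(1+8\Lambda_j/T)$ for $j=1,2$. Use the grid design for $\cD'$ with $N=3$ and $m=\lceil Cm_0\rceil$, where $C$ is large enough for Lemma \ref{lem:grid} to apply. Since $m=O(\Lambda_1)$, with probability tending to one
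$$
\max_i|S_i-\zeta_i(D)|\le\sigma\max_i\|\varepsilon_i\|\le3\sigma\sqrt\ell=3e^{-T/2}.
$$
Let $\widehat D$ be any member of $\cD$ that fits all observations to this accuracy. For large $T$, the tensor $E=aI+8\Lambda_3D/T$ lies in $\cD'$ and satisfies $E\preceq2D$. Apply Lemma \ref{lem:grid} to the set (\ref{eq:sep}) for the pair $E$, $E+\widehat D-D$. It gives an index $i$ with $b_i^TDb_i\le T/4$ and
$$
|b_i^T(\widehat D-D)b_i|\ge\tfrac12c_0\|D^{-1/2}(\widehat D-D)D^{-1/2}\| .
$$
For this index $|\zeta_i(\widehat D)/\zeta_i(D)-1|\le6e^{-T/4}$, so the left side tends to zero. \hfill$\Box$

\subsection*{Regression estimators}

\subsubsection*{Proof of Proposition \ref{prop:reg}}

(a) The estimator $\widehat D_{NL}$ maximizes $\Phi(E)=\sum_i\{2S_i\zeta_i(E)-\zeta_i(E)^2\}$. Let $\bar S$ be the average of the $S_i$, and let $z=\min(\bar S,1/2)$. The isotropic tensor with signal $z$ has $\Phi\ge mz^2$. By Jensen's inequality and Lemma \ref{lem:rice}(v), $\E(\sigma/\bar S)\le\E\|\varepsilon_1\|^{-1}<\infty$. So $\sigma/z=O_P(1)$, uniformly in the design and the tensor. On the other hand,
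$$
\sup_{E\succeq D/M}\Phi(E)\le2\sum_iS_i\exp(-b_i^TDb_i/M).
$$
Average over the rotations $D$ of $\Delta$, using $\E S_i\le C$ and Lemma \ref{lem:geom}(i). For some such $D$, the right side has mean at most $CmM/V=o(m\sigma^2)$. With probability tending to one it is then smaller than $mz^2$, which proves the collapse.

Now let $\sigma^2V\to0$, and use the grid design with $N=3$. Any symmetric $E$ that fits the data at least as well as the true $D$ satisfies
$$
\sum_i(\zeta_i(E)-\zeta_i(D))^2\le4\sigma^2\sum_i\|\varepsilon_i\|^2=O_P(m\sigma^2).
$$
If $\|D^{-1/2}(E-D)D^{-1/2}\|\ge\delta$ for a fixed $\delta>0$, then the left side is at least $cm/V$ by Lemma \ref{lem:grid}. So, with probability tending to one, minimizers exist and all of them satisfy $\|D^{-1/2}(E-D)D^{-1/2}\|<\delta$.

(b) The fitted values of the linear regression are an orthogonal projection of $(-\log S_i)_i$. Hence
$$
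\E\sum_i(b_i^T\widehat D_{LS}b_i)^2\le\sum_i\E\log^2S_i\le Cm(1+|\log\sigma|)^2,
$$
because $S_i\le1+\sigma\|\varepsilon_i\|$ and $S_i$ stochastically dominates $\sigma\|\varepsilon_i\|$. The fourth moment of a coordinate under $\mu$ is $1/5$. So some rotation $D$ of $\Delta$ has $\sum_i(b_i^TDb_i)^2\ge m\Lambda_1^2/5$. For this tensor, Markov's inequality gives
$$
\P_D(\widehat D_{LS}\succeq D/M)\le CM^2(1+|\log\sigma|)^2/\Lambda_1^2\to0 .
$$
Finally, if $\sigma e^{\Lambda_1}\to0$, then $\log S_i-\log\zeta_i(D)=O_P(\sigma e^{\Lambda_1})$ uniformly on $\cD$. For a fixed design this gives $\|\widehat D_{LS}-D\|=o_P(1)$, which suffices because $D\succeq aI$. \hfill$\Box$

\section*{Reference}

\begin{enumerate}
\item Alexander, D. C. (2008). A general framework for experiment design in diffusion MRI and its application in measuring direct tissue-microstructure features. \textit{Magnetic Resonance in Medicine} {\bf 60}, 439--448.

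\item Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. \textit{Annals of Mathematics} {\bf 194}, 795--815.

\item Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. \textit{IEEE Transactions on Information Theory} {\bf 51}, 2402--2425.

\item Bambah, R. P. and Woods, A. C. (1971). On a problem of Danzer. \textit{Pacific Journal of Mathematics} {\bf 37}, 295--301.

\item Bhatia, R. (2007). \textit{Positive Definite Matrices}. Princeton University Press.

\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 65}, 181--237.

\item Carmichael, O., Chen, J., Paul, D. and Peng, J. (2010). Geometric kernel smoothing of tensor fields. arXiv:1011.6298.

\item Davenport, H. (1951). On a principle of Lipschitz. \textit{Journal of the London Mathematical Society} {\bf 26}, 179--183.

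\item Gasbarra, D., Pajevic, S. and Basser, P. J. (2017). Eigenvalues of random matrices with isotropic Gaussian noise and the design of diffusion tensor imaging experiments. arXiv:1707.06953.

\item Huleihel, W. (2026). Recovery of planted subgraphs. arXiv:2607.00897.

\item Jones, D. K. (2004). The effect of gradient sampling schemes on measures derived from diffusion tensor MRI: a Monte Carlo study. \textit{Magnetic Resonance in Medicine} {\bf 51}, 807--815.

\item Jones, D. K. and Basser, P. J. (2004). ``Squashing peanuts and smashing pumpkins'': how noise distorts diffusion-weighted MR data. \textit{Magnetic Resonance in Medicine} {\bf 52}, 979--993.

\item Lee, D., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. \textit{Conference on Learning Theory}.

\item Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.

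\item Sauer, N. (1972). On the density of families of sets. \textit{Journal of Combinatorial Theory, Series A} {\bf 13}, 145--147.

\item van den Dries, L. (1998). \textit{Tame Topology and O-minimal Structures}. Cambridge University Press.

\item Veraart, J., Fieremans, E. and Novikov, D. S. (2016). Universal power-law scaling of water diffusion in human brain defines what we see with MRI. arXiv:1609.09145.

\item Zhu, H. T., Zhang, H. P., Ibrahim, J. G. and Peterson, B. (2007). Statistical analysis of diffusion tensors in diffusion-weighted magnetic resonance imaging data. \textit{Journal of the American Statistical Association} {\bf 102}, 1085--1102.
\end{enumerate}

\end{document}
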